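\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\n}[1]{\lVert#1\rVert}
\newcommand{\tx}[1]{\mathrm{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Short Proof of Almost Global Stability of Hybrid AC/DC Power Grids
under Hybrid Angle Control, with a Corrected Gain Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Tayyebi and D\"orfler on almost global
asymptotic stability of non-synchronous hybrid ac/dc grids under hybrid angle
control. We assume consistent references and decentralized lower bounds on the
grid damping and the angle gain. First, two applications of the Cauchy--Schwarz
inequality give a dissipation inequality. Next, the same inequality and Fubini's
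theorem show that the undesired equilibria attract a set of measure zero. No
eigenvalues or invariant manifolds are needed. Last, we show that the original
theorem is false as printed, because one term of its gain condition lacks a
division by the dc gain. Our result contains the corrected theorem for all
positive dc gains, and the printed theorem when the dc gains are at least one.
\end{abstract}

\section{Introduction}
Non-synchronous ac grids can exchange power through a dc network to which they
are attached by interlinking converters (ILCs). Hybrid angle control (HAC)
\cite{TAD} sets the frequency of each converter from its dc voltage and its
angle relative to the ac grid. The main result of Tayyebi and D\"orfler
\cite[Theorem~3]{TD} asserts almost global asymptotic stability (AGAS) of the
resulting system under two inequalities per converter. AGAS means that the
desired equilibrium is asymptotically stable and attracts every initial state
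outside a set of Lebesgue measure zero.

The argument in \cite{TD} has two substantial parts. Global attractivity of the
equilibrium set is obtained from five parametrized Young inequalities and a
Schur complement. The proof that the undesired equilibria attract a null set is
omitted, with a pointer to the Jacobian and Schur complement analysis for a
single converter in \cite[Proposition~2]{TAD}. Later works on HAC reuse the same
bounding scheme for local stability \cite{TVAD} and incremental passivity
\cite{MDHSH}. We know of no shorter treatment of the network theorem.

We give a complete proof in which both parts follow from one inequality. The
Lyapunov function and the half-angle identity for the modulation error are
taken from \cite{TAD,TD}. We differentiate this function by the usual
shifted-energy computation for port-Hamiltonian systems; see \cite{MMOS}. Near
an undesired equilibrium, we evaluate its Hessian on the difference of two
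solutions. Indefinite quadratic forms on such differences are known as cone
conditions, and they underlie geometric proofs of the stable manifold theorem
\cite{Z} as well as dominance theory \cite{FS}. Here a few lines of this idea
replace the customary route to AGAS through hyperbolic equilibria, for which
see, e.g., \cite{WKK}.

The statement in \cite{TD} needs one correction. Its gain threshold contains the
term $1/(2(D-D_{\min}))$, whereas its proof requires $1/(2\eta(D-D_{\min}))$,
with $\eta$ the dc gain of HAC. We prove AGAS under a condition implied by the
corrected one (Theorem~\ref{th:main}). An example with small $\eta$ then shows
that the printed condition does not even ensure local stability
(Proposition~\ref{pr:example}).

\section{Hybrid AC/DC Grid Model}
We recall the model of \cite{TD}. It has $n$ stations joined by $m$ dc lines,
and each station consists of an ac grid, an ac line, and an ILC. All station
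variables and parameters depend on an index $j\in\{1,\dots,n\}$, which we omit
when discussing one station. We write $r(\delta)\triangleq(\cos\delta,
\sin\delta)$, and $J_2$ is the planar rotation by a right angle.

\subsection{AC grids and transmission lines}
The grid frequency $\omega$, mechanical torque $T_\tx{m}$, and line current
$i_\tx{g}\in\mathbb{R}^2$ (in the dq-frame of the grid) obey
\begin{subequations}\label{eq:ac}
\begin{align}
J\dot\omega&=T_\tx{m}-D_\tx{f}\omega-D_\tx{d}(\omega-\omega_\tx{r})
 +\psi^\top i_\tx{g},\label{eq:omega}\\
\tau_\tx{g}\dot T_\tx{m}&=T_\tx{r}-\kappa_\tx{g}(\omega-\omega_\tx{r})
 -T_\tx{m},\label{eq:T}\\
L_\tx{g}\dot i_\tx{g}&=v-R_\tx{g}i_\tx{g}+L_\tx{g}\omega J_2i_\tx{g}
 -\psi\omega,\label{eq:ig}
\end{align}
\end{subequations}
where $\psi\triangleq(b,0)$ and the subscript r marks constant references. The
total damping is $D\triangleq D_\tx{f}+D_\tx{d}$.

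\subsection{Interlinking converters}
Let $\delta$ be the converter angle relative to its grid, and let
$\mu\in[0,1/2]$ be the modulation magnitude. The source current $i_\tx{dc,g}$,
dc voltage $v_\tx{dc}$, and filter states $i,v\in\mathbb{R}^2$ obey
\begin{subequations}\label{eq:ilc}
\begin{align}
\tau_\tx{dc}\dot i_\tx{dc,g}&=i_\tx{dc,r}
 -\kappa_\tx{dc}(v_\tx{dc}-v_\tx{dc,r})-i_\tx{dc,g},\label{eq:source}\\
C_\tx{dc}\dot v_\tx{dc}&=i_\tx{dc,g}+(Bi_\tx{dc,n})_j-G_\tx{dc}v_\tx{dc}
 -\mu r(\delta)^\top i,\\
L\dot i&=\mu r(\delta)v_\tx{dc}-Ri+L\omega J_2i-v,\label{eq:i}\\
C\dot v&=i-Gv+C\omega J_2v-i_\tx{g}.\label{eq:v}
\end{align}
\end{subequations}

\subsection{DC interconnections}
The dc network has an arbitrary incidence matrix $B\in\mathbb{R}^{n\times m}$.
Its currents $i_\tx{dc,n}\in\mathbb{R}^m$ obey
\begin{equation}\label{eq:dc}
L_\tx{dc}\dot i_\tx{dc,n}=-B^\top(v_{\tx{dc},j})_{j=1}^n-R_\tx{dc}i_\tx{dc,n},
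\end{equation}
with $L_\tx{dc}$ and $R_\tx{dc}$ diagonal. As in the analysis of \cite{TD}, all
inductances, capacitances, resistances, conductances, inertias, damping and time
constants, and $b,\kappa_\tx{g},\kappa_\tx{dc}$ are positive.

\section{Hybrid Angle Control and Almost Global Stability}
We first close the loop and state the conditions. Next, we prove AGAS. Last, we
examine the condition printed in \cite{TD}.

\subsection{Control law and stability conditions}
Under HAC with gains $\eta\ge0$ and $\gamma>0$, the angle obeys
\begin{equation}\label{eq:hac}
\dot\delta=\eta(v_\tx{dc}-v_\tx{dc,r})-(\omega-\omega_\tx{r})-\gamma s,
\quad s\triangleq\sin\frac{\delta-\delta_\tx{r}}{2}.
\end{equation}
It evolves on the circle $\mathbb{M}\triangleq\mathbb{R}/4\pi\mathbb{Z}$, which
is the boundary of the M\"obius strip in \cite{TAD,TD}. Stack the other states
of all stations and lines in
\[
y\triangleq(i_\tx{dc,n},i_\tx{dc,g},v_\tx{dc},i,v,i_\tx{g},\omega,T_\tx{m}).
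\]
Then \eqref{eq:ac}--\eqref{eq:hac} is a smooth system $\dot x=F(x)$ with
$x=(\delta,y)\in\mathbb{M}^n\times\mathbb{R}^{10n+m}$, namely
\cite[Eq.~(8)]{TD}.

\begin{assumption}[Consistent references]\label{as:ref}
There is an equilibrium $(\delta^\star,y^\star)$ with
$\omega^\star=\omega_\tx{r}$ and $v_\tx{dc}^\star=v_\tx{dc,r}$ at every station.
\end{assumption}

This is the standing assumption of \cite{TD}, which we need for one equilibrium
only. By \eqref{eq:hac}, all $s_j$ vanish there. Since $r$ is $2\pi$-periodic,
all $2^n$ points of
\[
\Omega^\star\triangleq\{(\delta,y^\star):
\delta_j\in\{\delta_{\tx{r},j},\delta_{\tx{r},j}+2\pi\}\text{ for all }j\}
\]
are equilibria. The desired one is
$x_\tx{s}^\star\triangleq(\delta_\tx{r},y^\star)$, and
$\Omega_\tx{u}^\star\triangleq\Omega^\star\setminus\{x_\tx{s}^\star\}$. A hat
denotes the deviation from $x_\tx{s}^\star$.

For each station, let $\Delta\triangleq D-D_{\min}$, where
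\[
D_{\min}\triangleq\frac{(L\n{i^\star})^2}{R}+\frac{(C\n{v^\star})^2}{G}
+\frac{(L_\tx{g}\n{i_\tx{g}^\star})^2}{R_\tx{g}}.
\]
The conditions printed in \cite[Eq.~(11)]{TD} are $D>D_{\min}$ and
$\gamma>\gamma_{\min}$. That threshold and its correction are
\begin{align}
\gamma_{\min}&\triangleq\frac{\eta(1+\mu^2\n{i^\star}^2)}{G_\tx{dc}}
+\frac{\eta(\mu v_\tx{dc}^\star)^2}{R}+\frac{1}{2\Delta},\label{eq:printed}\\
\gamma_\tx{cor}&\triangleq\frac{\eta(1+\mu^2\n{i^\star}^2)}{G_\tx{dc}}
+\frac{\eta(\mu v_\tx{dc}^\star)^2}{R}+\frac{1}{2\eta\Delta}.\label{eq:cor}
\end{align}
We work with the conditions
\begin{equation}\label{eq:cond}
D>D_{\min}\quad\text{and}\quad
\gamma>\gamma_\tx{c}\triangleq\inf_{\lambda>0}\Gamma(\lambda),
\end{equation}
where
\[
\Gamma(\lambda)\triangleq
\frac{(\lambda\eta+2\mu\n{i^\star})^2}{4\lambda G_\tx{dc}}
+\frac{4(\mu v_\tx{dc}^\star)^2}{3\lambda R}+\frac{\lambda}{4\Delta}.
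\]

\subsection{Closed-loop analysis}
Divide \eqref{eq:T} by $\kappa_\tx{g}$ and \eqref{eq:source} by $\kappa_\tx{dc}$.
Then \eqref{eq:ac}--\eqref{eq:dc} read
\begin{equation}\label{eq:ph}
P\dot y=(\mc{J}(x)-\mc{R})y+u,
\end{equation}
with a constant vector $u$ and the positive diagonal matrices
\begin{align*}
P&\triangleq\operatorname{diag}(L_\tx{dc},\tau_\tx{dc}/\kappa_\tx{dc},
C_\tx{dc},L,C,L_\tx{g},J,\tau_\tx{g}/\kappa_\tx{g}),\\
\mc{R}&\triangleq\operatorname{diag}(R_\tx{dc},1/\kappa_\tx{dc},
G_\tx{dc},R,G,R_\tx{g},D,1/\kappa_\tx{g}),
\end{align*}
ordered like $y$. The matrix $\mc{J}(x)$ is skew-symmetric, because $J_2$ is and
because each coupling between two states enters their equations with opposite
signs. Its only nonconstant blocks are $\mu r(\delta)$, $-\mu r(\delta)^\top$,
and the three multiples of $\omega J_2$ at each station.

\begin{theorem}[Dissipation and global attractivity]\label{th:diss}
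Let Assumption~\ref{as:ref} hold, and let every station satisfy
\eqref{eq:cond}. Choose $\lambda_j>0$ with $\Gamma_j(\lambda_j)<\gamma_j$, and set
\[
\mc{V}(x)\triangleq\frac12\hat y^\top P\hat y
+2\sum_j\lambda_j\Big(1-\cos\frac{\hat\delta_j}{2}\Big).
\]
Then there is $c>0$ such that, for all $x$,
\begin{equation}\label{eq:diss}
\dot{\mc{V}}(x)=\nabla\mc{V}(x)^\top F(x)
\le-c\Big(\n{\hat y}^2+\sum_js_j^2\Big).
\end{equation}
Moreover, every solution exists for all $t\ge0$ and converges to a point of
$\Omega^\star$.
\end{theorem}

\begin{proof}
Subtracting the equilibrium equation from \eqref{eq:ph} gives
\[
P\dot{\hat y}=(\mc{J}(x)-\mc{R})\hat y
+(\mc{J}(x)-\mc{J}(x_\tx{s}^\star))y^\star.
\]
Skew-symmetry and \eqref{eq:hac} therefore yield
\begin{equation}\label{eq:Vdot}
\dot{\mc{V}}=-\hat y^\top\mc{R}\hat y
+\sum_j\big(w_j+a_j-\lambda_j\gamma_js_j^2\big),
\end{equation}
where, at each station,
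\begin{align*}
w&\triangleq\hat\omega\big(L\hat i^\top J_2i^\star+C\hat v^\top J_2v^\star
+L_\tx{g}\hat i_\tx{g}^\top J_2i_\tx{g}^\star\big),\\
a&\triangleq\lambda s(\eta\hat v_\tx{dc}-\hat\omega)
+\mu\big(r(\delta)-r(\delta_\tx{r})\big)^\top
\big(v_\tx{dc}^\star\hat i-\hat v_\tx{dc}i^\star\big).
\end{align*}
Define
\begin{align*}
\ell&\triangleq R\n{\hat i}^2+G\n{\hat v}^2+R_\tx{g}\n{\hat i_\tx{g}}^2,\\
q&\triangleq\big(G_\tx{dc}\hat v_\tx{dc}^2+\tfrac34\ell
+\Delta\hat\omega^2\big)^{1/2}.
\end{align*}
Since $\n{r(\delta)-r(\delta_\tx{r})}=2|s|$, the Cauchy--Schwarz inequality gives
\begin{align*}
w&\le|\hat\omega|\sqrt{D_{\min}\ell}\le D_{\min}\hat\omega^2+\tfrac14\ell,\\
a&\le|s|\Big((\lambda\eta+2\mu\n{i^\star})|\hat v_\tx{dc}|
+2\mu|v_\tx{dc}^\star|\n{\hat i}+\lambda|\hat\omega|\Big)\\
&\le2\sqrt{\lambda\Gamma(\lambda)}\,|s|\,q.
\end{align*}
The form $\hat y^\top\mc{R}\hat y$ consists of
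$G_\tx{dc}\hat v_\tx{dc}^2+\ell+D\hat\omega^2$ for each station, plus a positive
definite form in $(\hat i_\tx{dc,n},\hat i_\tx{dc,g},\hat T_\tx{m})$. Apart from
the latter, each station thus contributes to \eqref{eq:Vdot} at most
\[
-q^2+2\sqrt{\lambda\Gamma(\lambda)}\,|s|\,q-\lambda\gamma s^2.
\]
This is negative definite in $(q,|s|)$ because $\Gamma(\lambda)<\gamma$, and
\eqref{eq:diss} follows.

The sublevel sets of $\mc{V}$ are compact and forward invariant, so solutions
exist for all $t\ge0$. By LaSalle's principle \cite[Theorem~4.4]{K}, each
solution approaches $\{\dot{\mc{V}}=0\}=\Omega^\star$. As this set is finite, the
solution converges to one of its points.
\end{proof}

\begin{corollary}[Stability of $x_\tx{s}^\star$]\label{co:stable}
Under the hypotheses of Theorem~\ref{th:diss}, $x_\tx{s}^\star$ is locally
asymptotically stable.
\end{corollary}

\begin{proof}
The function $\mc{V}$ vanishes at $x_\tx{s}^\star$, while $\mc{V}>0$ and
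$\dot{\mc{V}}<0$ on a punctured neighborhood. Hence Lyapunov's theorem
\cite[Theorem~4.1]{K} applies.
\end{proof}

\begin{corollary}[Regions of attraction of $\Omega_\tx{u}^\star$]\label{co:null}
Under the hypotheses of Theorem~\ref{th:diss}, the initial states whose
solutions converge to a given $p\in\Omega_\tx{u}^\star$ form a set of Lebesgue
measure zero.
\end{corollary}

\begin{proof}
Near $p$ we treat the angles as real coordinates. Both $F$ and $\nabla\mc{V}$
vanish at $p$. Some angle of $p$ has $\hat\delta_k=2\pi$, so the Hessian
$H\triangleq\nabla^2\mc{V}(p)$ has the diagonal entry $-\lambda_k/2<0$ in the
coordinate $\delta_k$.

Put $x=p+hz$ in \eqref{eq:diss}, divide by $h^2$, and let $h\to0$. With $F'$
denoting the derivative of $F$, we get
\[
z^\top HF'(p)z\le-\tfrac{c}{4}\n{z}^2\quad\text{for all }z.
\]
By continuity, there is a small closed ball $U$ centered at $p$ such that
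$z^\top HF'(x)z\le0$ for all $x\in U$ and all $z$. Integration along the segment
from $\tilde x$ to $x$ gives
\begin{equation}\label{eq:mono}
(x-\tilde x)^\top H\big(F(x)-F(\tilde x)\big)\le0,\qquad x,\tilde x\in U.
\end{equation}

Let $Z$ be the set of initial states whose solutions stay in $U$ and converge to
$p$. Along two such solutions, $(x-\tilde x)^\top H(x-\tilde x)$ is nonincreasing
by \eqref{eq:mono} and tends to zero. It is therefore nonnegative at $t=0$:
\[
(x-\tilde x)^\top H(x-\tilde x)\ge0,\qquad x,\tilde x\in Z.
\]
This inequality extends to the closure $\bar Z$, and it fails for two distinct
points that differ only in $\delta_k$. Thus every line parallel to the
$\delta_k$-axis meets the compact set $\bar Z$ at most once. By Fubini's theorem,
$\bar Z$ is a null set.

Finally, a solution converging to $p$ lies in $Z$ at some integer time $N\ge0$.
The time-$N$ flow map $\Phi_N$ is a diffeomorphism onto its image, so
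$\Phi_N^{-1}(\bar Z)$ is null. The union of these sets over $N$ is null as well.
\end{proof}

\begin{theorem}[Main result: AGAS]\label{th:main}
Let Assumption~\ref{as:ref} hold. Suppose that every station satisfies
$D>D_{\min}$ and at least one of the following:
\begin{enumerate}
\item[(i)] $\gamma>\gamma_\tx{c}$;
\item[(ii)] $\eta>0$ and $\gamma>\gamma_\tx{cor}$;
\item[(iii)] $\eta\ge1$ and $\gamma>\gamma_{\min}$.
\end{enumerate}
Then $x_\tx{s}^\star$ is almost globally asymptotically stable for
\eqref{eq:ac}--\eqref{eq:hac}. The only other equilibria are the points of
$\Omega_\tx{u}^\star$, and they are unstable.
\end{theorem}

\begin{proof}
Case (iii) implies (ii) by \eqref{eq:printed}--\eqref{eq:cor}. Case (ii) implies
(i) because
\[
\Gamma\Big(\frac2\eta\Big)=\frac{\eta(1+\mu\n{i^\star})^2}{2G_\tx{dc}}
+\frac{2\eta(\mu v_\tx{dc}^\star)^2}{3R}+\frac1{2\eta\Delta}\le\gamma_\tx{cor}.
\]
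So \eqref{eq:cond} holds. By Theorem~\ref{th:diss}, every solution converges to a
point of the finite set $\Omega^\star$, and in particular there is no other
equilibrium. By Corollary~\ref{co:null}, the limit is $x_\tx{s}^\star$ for almost
every initial state. Corollary~\ref{co:stable} completes the proof of AGAS. Each
$p\in\Omega_\tx{u}^\star$ is unstable, since there are solutions starting
arbitrarily close to $p$ that converge to $x_\tx{s}^\star$.
\end{proof}

\begin{remark}[Gain thresholds]
First, $\Gamma(\lambda)$ is a constant plus nonnegative multiples of $\lambda$
and $1/\lambda$, so its infimum is explicit:
\begin{equation}\label{eq:closed}
\gamma_\tx{c}=\frac{\eta\mu\n{i^\star}}{G_\tx{dc}}
+\mu\sqrt{\Big(\frac{\n{i^\star}^2}{G_\tx{dc}}
+\frac{4v_\tx{dc}^{\star2}}{3R}\Big)
\Big(\frac{\eta^2}{G_\tx{dc}}+\frac1\Delta\Big)}.
\end{equation}
Unlike $\gamma_\tx{cor}$, it is finite at $\eta=0$. Second, with the parameters
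selected in \cite{TD}, the matrix \cite[Eq.~(23)]{TD} equals
\[
\begin{pmatrix}
\frac{2\gamma}{\eta}-\frac{2\mu^2\n{i^\star}^2}{G_\tx{dc}}
-\frac{2(\mu v_\tx{dc}^\star)^2}{R}&-1&1/\eta\\
-1&G_\tx{dc}/2&0\\
1/\eta&0&\Delta
\end{pmatrix}.
\]
It is positive definite if and only if $\Delta>0$ and $\gamma>\gamma_\tx{cor}$.
Hence case (ii) covers the entire parameter range in which that choice succeeds.
\end{remark}

\subsection{Failure of the printed condition}
The next result is not used in the proof above. It shows that the restriction on
$\eta$ in case (iii) cannot simply be deleted. This remains so even if
Assumption~\ref{as:ref} is required of every equilibrium.

\begin{proposition}[Counterexample for small dc gain]\label{pr:example}
There is a system \eqref{eq:ac}--\eqref{eq:hac} with $n=2$ and $m=1$ that
satisfies Assumption~\ref{as:ref}, has $\eta>0$, $D>D_{\min}$, and
$\gamma>\gamma_{\min}$ at both stations, and has no equilibrium outside
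$\Omega^\star$, but for which $x_\tx{s}^\star$ is unstable.
\end{proposition}

\begin{proof}
Join two identical stations by one dc line, and take
\begin{gather*}
\mu=D_\tx{f}=D_\tx{d}=\tfrac12,\quad v_\tx{dc,r}=10,\quad
\delta_\tx{r}=\tfrac\pi2,\\
L=C=L_\tx{g}=\eta=\epsilon,\quad\kappa_\tx{g}=1/\epsilon.
\end{gather*}
All other parameters equal $1$, except for $T_\tx{r}$, $i_\tx{dc,r}$, and
$\tau_\tx{g}$. We will take $\epsilon>0$ small and then $\tau_\tx{g}$ large.

\emph{Hypotheses.} At $(\delta,v_\tx{dc},\omega)=(\pi/2,10,1)$, the stationary
versions of \eqref{eq:i}, \eqref{eq:v}, \eqref{eq:ig} form a linear system whose
matrix has symmetric part $-I$. Its unique solution
$(i^\star,v^\star,i_\tx{g}^\star)$ is continuous in $\epsilon\ge0$.
Assumption~\ref{as:ref} holds with $i_\tx{dc,n}^\star=0$ and
\begin{align*}
i_\tx{dc,g}^\star&=i_\tx{dc,r}\triangleq10+\mu r(\pi/2)^\top i^\star,\\
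T_\tx{m}^\star&=T_\tx{r}\triangleq\tfrac12-\psi^\top i_\tx{g}^\star.
\end{align*}
As $\epsilon\to0$, we have $D_{\min}\to0$ and $\gamma_{\min}\to1/2$. Since
$D=\gamma=1$, the printed conditions hold for small $\epsilon$.

\emph{Equilibria.} Once $T_\tx{m}$ is eliminated, the stationary equations
involve $D_\tx{d}$ and $\kappa_\tx{g}$ only through their sum. Exchanging these
two values gives an auxiliary system with the same $y^\star$ and with
$D=1/2+1/\epsilon$. By \eqref{eq:closed}, its threshold $\gamma_\tx{c}$ tends to
zero with $\epsilon$. For small $\epsilon$, Theorem~\ref{th:diss} thus excludes
equilibria outside $\Omega^\star$ for the auxiliary system, and hence for the
original one.

\emph{Instability.} Restrict to the invariant set on which the two stations agree
and $i_\tx{dc,n}=0$. Linearize the station equations at $x_\tx{s}^\star$ and
delete the row and column of $T_\tx{m}$. This gives
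$K_\epsilon\dot z=A_\epsilon z$, where $A_\epsilon$ is the Jacobian of the
right-hand sides and the diagonal matrix $K_\epsilon$ is positive for
$\epsilon>0$. Neither depends on $\tau_\tx{g}$, and $A_\epsilon$ is continuous at
$\epsilon=0$.

Deleting also the row and column of $\delta$ from $-A_0$ leaves a matrix $M$ with
symmetric part $I$, so $\det M>0$. Let $z$ be the unique vector with $z_\delta=1$
for which all entries of $A_0z$ except the $\delta$-entry vanish. Write
$z_i,z_v,z_\tx{g}$ for its entries in the first (d-axis) components of
$i,v,i_\tx{g}$. The corresponding rows and the row of $\omega$ read
\begin{align*}
-5-z_i-z_v&=0,&z_i-z_v-z_\tx{g}&=0,\\
z_v-z_\tx{g}-z_\omega&=0,&z_\tx{g}-z_\omega&=0.
\end{align*}
Thus $(z_i,z_v,z_\tx{g},z_\omega)=(-3,-2,-1,-1)$. The Schur complement of $M$ in
$-A_0$ is the $\delta$-entry of $-A_0z$, which is $\gamma/2+z_\omega=-1/2$. Hence
$\det(-A_0)<0$.

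Fix $\epsilon>0$ so small that the first two steps apply and
$\det(-A_\epsilon)<0$. The monic characteristic polynomial of
$K_\epsilon^{-1}A_\epsilon$ is then negative at zero, so it has a positive root.
Now restore $T_\tx{m}$. Its row in the linearized vector field tends to zero as
$\tau_\tx{g}\to\infty$, so the spectrum tends to that of
$K_\epsilon^{-1}A_\epsilon$ together with $0$. For large $\tau_\tx{g}$ there is an
eigenvalue with positive real part, and $x_\tx{s}^\star$ is unstable
\cite[Theorem~4.7]{K}.
\end{proof}

\section{Conclusions and Outlook}
For consistent references and under the decentralized conditions
\eqref{eq:cond}, we derived AGAS of hybrid ac/dc grids under HAC from the single
inequality \eqref{eq:diss}. This proves the main theorem of \cite{TD} with its
gain threshold corrected, and an example shows that a correction is necessary.
The proof of Corollary~\ref{co:null} uses only a critical point of $\mc{V}$ with
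a negative Hessian direction and a quadratic rate of dissipation nearby. It can
therefore be reused for more detailed source and grid models whenever these
properties hold. We have not determined the smallest angle gain that ensures
AGAS.

\end{document}
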